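# A Short Proof of Near-Optimal Egalitarian Learning in Repeated Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Tossou, Dimitrakakis, Rzepecki and Hofmann showed that two players in a repeated general-sum game with unknown stochastic rewards can learn the egalitarian bargaining solution (EBS). Without knowing the horizon $T$, both players have regret $O(\sqrt[3]{\ln T}\cdot T^{2/3})$ with high probability. We give a proof of about one page. It rests on one inequality: each player's loss relative to the EBS is at most the larger of the losses in the minimum and in the sum of the two players' advantages. A linear program on the empirical game controls both losses, and rounding its solution upwards supplies all the exploration. The same inequality gives a short analysis of the original optimistic algorithm. We also show that the logarithmic factor is necessary at the stated confidence level.

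## 1 Introduction

Two agents who interact repeatedly can often earn much more than either can guarantee alone. The EBS [2] divides this surplus by making the smaller gain as large as possible, and breaks ties by the larger gain. It is hard to learn because it is discontinuous: an arbitrarily small error in the rewards can change one player's value by a constant.

The main theorem of Tossou et al. [1, Theorem 1] shows that it can be learned anyway. With $A$ joint actions and a parameter $\delta$, their algorithm gives both players regret $O((A\ln T)^{1/3}T^{2/3})$ after any $T$ rounds, with probability at least $1-\delta^4/(3T)$. The algorithm combines optimism with three overriding tests. Its analysis uses four exceptional events and twelve lemmas to follow which player is worse off and whether the algorithm has identified that player.

We avoid this identification. It is enough to nearly match the EBS in the minimum and in the sum of the two gains. These quantities are symmetric in the players and stable under estimation error. This gives a simpler algorithm with the same rate, dependence on $A$ and failure probability (Theorem 1). Its complete proof is in Section 4 and uses no outside result except Hoeffding's inequality.

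We add two supplements, neither of which is needed for Theorem 1. Theorem 2 proves the guarantee for the algorithm of [1] itself. Theorem 3 shows that Theorem 1 is optimal up to an absolute constant.

**Related work.** The closest work is [1], from which we take the problem and the shape of the hard example. Our comparisons refer to its arXiv version, and we know of no later simplification of its proof. The dichotomy in Fact 1 below appears there and in Munoz de Cote and Littman [3], who compute the EBS of a known game.

Solving a lexicographic problem in stages, with slack at each stage, is an established idea. Diana et al. [4] and Henzinger et al. [5] use it for leximin objectives, and our linear program is a two-player instance of this approach. They treat many groups, and use notions of approximation weaker than closeness in every coordinate. Abernethy et al. [6] show that the staged procedure is stable on each fixed polytope, but not on every compact convex set. We need a bound for each player that is uniform over games, and Proposition 1 provides one.

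Hüyük and Tekin [7] obtain $\tilde O(T^{2/3})$ priority-based regret for bandits with a known order of objectives. Here the order depends on the unknown game.

Our schedule follows Epoch-Greedy [8], which exploits for a time inversely proportional to the current error; see also [9]. Rounding an allocation upwards and the change of measure in Theorem 3 are standard bandit techniques [10]. The counting for Theorem 2 follows [1, 11].

**Paper organization.** Section 2 defines the problem and Section 3 gives the algorithm. Section 4 proves the main theorem and states the supplements, and Section 5 concludes. The appendices prove the supplements.

## 2 Background and Problem Statement

The players are $i\in\{1,2\}$, and $-i$ is the opponent of $i$. In round $t$ they choose a joint action $a_t$ from a finite set $\mathcal A=\mathcal A^1\times\mathcal A^2$ of size $A$. A reward vector $r_t\in[0,1]^2$ is then drawn afresh from an unknown distribution that depends only on $a_t$ and has mean $\mu(a_t)$. Both players observe $a_t$ and $r_t$. In *self-play* they run the same algorithm and, as in [1], share a labelling of the players and actions.

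A *policy* is a distribution $\pi$ on $\mathcal A$, and we write $f(\pi)=\sum_a\pi(a)f(a)$. The expected average reward of any strategy over any horizon has the form $\mu(\pi)$. For $x\in\mathbb R^2$, we write $\min x$, $\max x$ and $\operatorname{sum}x$ for the minimum, maximum and sum of its coordinates.

### 2.1 Solution concepts

**Definition 1 (Maximin value and advantage).** For $f:\mathcal A\to\mathbb R^2$, let
$$\operatorname{val}^i(f)=\max_{\sigma}\ \min_{b\in\mathcal A^{-i}}f^i(\sigma,b),$$
where $\sigma$ ranges over distributions on $\mathcal A^i$. The *advantage* of a policy is the vector $u(\pi)=\mu(\pi)-\operatorname{val}(\mu)$.

**Definition 2 (EBS).** An EBS policy $\pi^*$ maximizes $\min u(\pi)$ and, subject to this, $\max u(\pi)$. One exists by compactness. We write $V_{\rm Eg}=\mu(\pi^*)$ and $e=u(\pi^*)$.

### 2.2 Performance criteria

**Definition 3 (Individual rational regret).**
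$$\mathrm{Regret}_T=\max_{i\in\{1,2\}}\sum_{t=1}^T\bigl(V_{\rm Eg}^i-r_t^i\bigr).$$
The *loss* of player $i$ under $\pi$ is $\Delta^i(\pi)=V^i_{\rm Eg}-\mu^i(\pi)=e^i-u^i(\pi)$. It is at most $1$.

**Example 1 (Discontinuity, adapted from [1]).** Suppose each player has at least two actions, and fix a joint action $a_0$. In game $M_0$, player 1 always receives a Bernoulli$(1/2)$ reward. Player 2 receives exactly $1$ at $a_0$ and exactly $1/2$ elsewhere. Game $M_b$, for $b\ne a_0$, differs only in that player 1's Bernoulli mean at $b$ is $1/2+\gamma$, with $0<\gamma\le1/4$.

All maximin values are $1/2$. In $M_0$ we have $e=(0,1/2)$. In $M_b$ the advantages form the triangle with vertices $(0,0)$, $(0,1/2)$ and $(\gamma,0)$, so $e^1=e^2=\gamma/(1+2\gamma)$. Playing the EBS of a very accurate estimate of $M_0$ can therefore cost player 2 almost $1/2$ per round.

## 3 Methods Description

**Generic structure.** The algorithm runs in epochs $k=0,1,2,\dots$ and plays every joint action at least once in each. Its only parameter is $\delta\in(0,1]$. For $k\ge1$, define an accuracy and a nominal length by
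$$\eta_k=\sqrt{\frac{2\ln(2Ak/\delta)}{k}},\qquad \ell_k=\frac{A}{8\eta_k}.$$

### 3.1 Construction of the empirical game

For each joint action $a$, take the first reward vector it produced in each of the epochs $0,\dots,k-1$. Let $\bar r_k(a)$ be the average of these $k$ samples. The empirical advantage is $\bar u_k=\bar r_k-\operatorname{val}(\bar r_k)$.

### 3.2 Relaxed EBS policy

Let $v_k=\max_\pi\min\bar u_k(\pi)$. We choose $\pi_k$ to
$$\text{maximize }\ \operatorname{sum}\bar u_k(\pi)\quad\text{subject to}\quad\min\bar u_k(\pi)\ge v_k-4\eta_k. \tag{1}$$
The maximin values, $v_k$ and $\pi_k$ are all found by linear programming, with a fixed rule for ties.

> **Algorithm 1.** In epoch $0$, play each joint action once. In epoch $k\ge1$, compute $\pi_k$ from (1) and play each joint action $a$ exactly $\lfloor\ell_k\pi_k(a)\rfloor+1$ times. Always go through the joint actions in a fixed order.

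The algorithm does not use $T$. It is a deterministic function of the common history, so the two copies coordinate without communication or shared randomness.

## 4 Theoretical analysis

We use the Hoeffding–Azuma inequality [12] in the following form. If $X_1,\dots,X_n\in[0,1]$ are adapted to a filtration $(\mathcal F_j)$, then each of the two sums $\pm\sum_j(X_j-\mathbb E[X_j\mid\mathcal F_{j-1}])$ exceeds $s>0$ with probability at most $\exp(-2s^2/n)$.

### Properties of the EBS

**Fact 1 (A worse-off player gets its best value).** *If $e^j<e^{-j}$, then $\Delta^j(\pi)\ge0$ for every policy $\pi$.*

*Proof.* Otherwise, mixing a small amount of $\pi$ into $\pi^*$ would increase the minimum advantage. ∎

**Proposition 1 (The minimum and the sum control both players).** *For every policy $\pi$ and player $i$,*
$$\Delta^i(\pi)\le\max\bigl\{\min e-\min u(\pi),\ \operatorname{sum}e-\operatorname{sum}u(\pi)\bigr\}.$$

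*Proof.* If $e^i=\min e$, then $\Delta^i(\pi)\le\min e-\min u(\pi)$. Otherwise $\Delta^{-i}(\pi)\ge0$ by Fact 1, so $\Delta^i(\pi)\le\Delta^1(\pi)+\Delta^2(\pi)=\operatorname{sum}e-\operatorname{sum}u(\pi)$. ∎

Call epoch $k\ge1$ *accurate* if $|\bar r^i_k(a)-\mu^i(a)|\le\eta_k$ for all $i$ and $a$.

**Proposition 2 (Loss of the relaxed policy).** *In an accurate epoch, $\Delta^i(\pi_k)\le8\eta_k$ for both players.*

*Proof.* We drop the index from $\bar u_k$, $v_k$ and $\eta_k$. Changing all rewards by at most $\eta$ changes each maximin value by at most $\eta$. Hence $|\bar u^i(\pi)-u^i(\pi)|\le2\eta$ for all $i$ and $\pi$, and so $|v-\min e|\le2\eta$.

The policy $\pi^*$ is feasible in (1), since $\min\bar u(\pi^*)\ge\min e-2\eta\ge v-4\eta$. The optimality and the feasibility of $\pi_k$ now give, respectively,
$$\begin{aligned}
\operatorname{sum}u(\pi_k)&\ge\operatorname{sum}\bar u(\pi_k)-4\eta\ge\operatorname{sum}\bar u(\pi^*)-4\eta\ge\operatorname{sum}e-8\eta,\\
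\min u(\pi_k)&\ge\min\bar u(\pi_k)-2\eta\ge v-6\eta\ge\min e-8\eta.
\end{aligned}$$
Apply Proposition 1. ∎

### Regret analysis

From now on, $L=\ln(2T/\delta)$.

**Theorem 1 (Individual rational regret in self-play).** *For every game and every $T\ge1$, with probability at least $1-\delta^4/(3T)$, Algorithm 1 satisfies*
$$\mathrm{Regret}_T\le14\,(AL)^{1/3}\,T^{2/3}+5\sqrt{ALT}.$$

*Proof.* Assume $T\ge A$, since otherwise the bound exceeds $T$. Fix a player $i$, and call $\Delta^i(a_t)$ the cost of round $t$.

*Cost of an epoch.* Epoch $k$ plays each $a$ between $\ell_k\pi_k(a)$ and $\ell_k\pi_k(a)+1$ times. By Proposition 2, a completed accurate epoch therefore costs at most
$$\ell_k\Delta^i(\pi_k)+A\le2A.$$
Any other epoch costs at most its length, which is at most $A+A\sqrt k/8$ because $\eta_k\ge1/\sqrt k$.

*Number of epochs.* Let $m$ be the last epoch completed by round $T$. Each epoch lasts at least $A$ rounds, so $A(m+1)\le T$. Epoch $k$ also lasts at least $\ell_k$ rounds, so
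$$T\ge\sum_{k=1}^m\frac{A\sqrt k}{8\sqrt{2L}}\ge\frac{Am^{3/2}}{12\sqrt{2L}},\qquad\text{that is,}\qquad Am\le(288AL)^{1/3}T^{2/3}. \tag{2}$$

*Concentration.* By Hoeffding's inequality, epoch $k$ is inaccurate with probability at most $4A\exp(-2k\eta_k^2)=\delta^4/(4A^3k^4)$. Let $k_0=\lceil(T/A)^{1/3}\rceil\le2(T/A)^{1/3}$. All epochs $k>k_0$ are then accurate, except with probability at most $\delta^4/(12A^3k_0^3)\le\delta^4/(12T)$. By the same inequality,
$$\sum_{t=1}^T\bigl(\mu^j(a_t)-r_t^j\bigr)\le\sqrt{2LT}\qquad\text{for } j=1,2, \tag{3}$$
except with probability at most $2\exp(-4L)\le\delta^4/(8T)$. The two failure probabilities add up to less than $\delta^4/(3T)$.

*Total.* Outside these failures, only the epochs $k\le k_0$ and the unfinished epoch $m+1$ can be inaccurate or incomplete. Hence
$$\sum_{t=1}^T\Delta^i(a_t)\le2A(m+1)+\frac A8\Bigl(k_0^{3/2}+\sqrt{m+1}\Bigr)\le2Am+\frac52\sqrt{AT}.$$
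Add (3), and use (2), $288<7^3$ and $L\ge\ln2$. ∎

**Remark (Constants).** The explicit bound in [1, Appendix B.1] has leading term $12(A\ln T)^{1/3}T^{2/3}$. Our proof recovers this constant too. In (2), $L$ can be replaced by $\ln(2Am/\delta)$. For fixed $A$ and $\delta$, this is at most $(\tfrac23+o(1))\ln T$, by (2) itself. The leading constant becomes $2\sqrt[3]{192}<12$.

Proposition 1 also removes most of the case analysis for the original algorithm.

**Theorem 2 (The optimistic algorithm).** *For every game and every $T\ge2$, with probability at least $1-\delta^4/(3T)$, the algorithm of [1], as specified in Appendix A.1, satisfies*
$$\mathrm{Regret}_T\le\Bigl(18+\frac{12L}{\ln T}\Bigr)(A\ln T)^{1/3}T^{2/3}+63\sqrt{ALT}.$$

For fixed $\delta$, or for $\delta\ge1/T$, this is the rate of [1], with a larger numerical constant.

*Sketch.* Unless it is exploring, the algorithm picks a policy whose optimistic advantage nearly reaches $e$ in both minimum and sum. Proposition 1 then applies. Appendix A has the full proof.

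### Lower bounds for the individual rational regret

**Theorem 3 (Tail lower bound).** *Suppose each player has at least two actions, and let $0<\lambda\le T/A$. For every algorithm there is a game in which*
$$\mathbb P\Bigl(\mathrm{Regret}_T\ge\tfrac18(A\lambda)^{1/3}T^{2/3}\Bigr)\ge\tfrac1{64}\exp(-\lambda/2).$$

*Sketch.* An algorithm that serves player 2 well in $M_0$ samples some action $b$ too rarely to rule out $M_b$. Appendix B has the full proof.

For $\lambda=L$ and $T\ge\max\{1000,AL\}$, this probability exceeds $\delta^4/(3T)$. Theorem 1 is thus optimal in $A$, $T$ and $\delta$, up to an absolute constant.

In particular, any bound that is uniform in $\delta$ must have $\delta$ in its leading term. The explicit bound of [1] has $\delta$ only in lower-order terms, so we read it with $\delta$ fixed. For $\delta=\exp(-\sqrt T)$ it would be $O(T^{3/4})$, whereas Theorem 3 gives $\Omega(T^{5/6})$.

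## 5 Conclusion and Future Directions

To learn the two-player EBS, it is enough to maximize the sum of the advantages while keeping their minimum nearly optimal. The regret bound then follows from a cost of $2A$ per epoch and a count of the epochs.

Proposition 1 uses only convexity and the presence of two players, so it may also help in Markov games with a convex set of achievable values. Algorithm 1 explores at the worst-case rate in every game. It would be useful to have an equally short analysis that gives faster rates in easy games.

## Appendix A. Proof of Theorem 2

### A.1 The algorithm of Tossou et al.

Epoch $k\ge1$ begins in round $t_k$. Let $N_k(a)$ be the number of earlier plays of $a$, or $1$ if there were none. Let $\bar r(a)$ be their average reward, or $0$ if there were none. Set
$$C(a)=\sqrt{\frac{2\ln(kt_k/\delta)}{N_k(a)}},\qquad \hat r=\bar r+C,\qquad\check r=\bar r-C,\qquad\epsilon(t)=2\Bigl(\frac{A\ln t}{t}\Bigr)^{1/3},$$
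and write $\epsilon=\epsilon(t_k)$.

1. For each $i$, let $\sigma_i$ attain $\operatorname{val}^i(\hat r)$ and let $b_i$ minimize $\check r^i(\sigma_i,\cdot)$. Put $\rho_i=(\sigma_i,b_i)$ and $\hat u^i=\hat r^i-\check r^i(\rho_i)$.
2. Let $\hat\pi$ maximize $\min\hat u$ and be supported on at most two joint actions. This is possible because the maximum is attained on an edge of the polygon of values. Put $\hat e=\hat u(\hat\pi)$.
3. Let $\mathcal B_i=\{a:\hat u^i(a)\ge\max\{\hat e^i-\epsilon,0\}\}$, and let $\hat a_i$ maximize $\hat u^i$ over $\mathcal B_{-i}$. Let $P$ be the set of players for whom $\hat a_i$ exists and $\hat u^i(\hat a_i)>\hat e^i$. If $P$ is empty, set $\pi_k=\hat\pi$. Otherwise set $\pi_k=\hat a_p$, where $p\in P$ maximizes $\hat u^p(\hat a_p)$.
4. If $2C(\rho)>\epsilon$ for some $\rho\in\{\hat\pi,\rho_1,\rho_2\}$, replace $\pi_k$ by a joint action $a$ with $2C(a)>\epsilon$. We then call the epoch *exploring*.
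5. Play actions in the support of $\pi_k$, keeping the count of each $a$ within $1$ of $n\pi_k(a)$ after $n$ rounds of the epoch. End the epoch once some $a$ has been played $N_k(a)+1$ times in it.

This resolves three inconsistencies in the pseudocode of [1] in the way its text and proofs indicate. Step 1 subtracts the lower maximin estimate. Step 4 uses $2C(a)>\epsilon$, since the printed condition $C(a)>\epsilon$ may have no solution; our proof allows any such action. Step 5 follows the verbal description of frequency matching.

### A.2 Loss in one epoch

**Lemma 1.** *If $\check r\le\mu\le\hat r$ and epoch $k$ is not exploring, then $\Delta^i(\pi_k)\le4\epsilon+4C(\pi_k)$ for both players.*

*Proof.* As in [1], step 1 gives
$$\check r^i(\rho_i)\le\operatorname{val}^i(\mu)\le\operatorname{val}^i(\hat r)\le\hat r^i(\rho_i)\le\check r^i(\rho_i)+\epsilon.$$
Hence $u\le\hat u\le u+2C+\epsilon$ in each coordinate.

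Let $y=\hat u(\pi_k)$. Step 3 ensures $y\ge\hat e-\epsilon$ in each coordinate. Since $\min\hat e\ge\min\hat u(\pi^*)\ge\min e$, we get $\min y\ge\min e-\epsilon$.

We claim that also $\max y\ge\max e-\epsilon$. This is clear if $e^1=e^2$, so suppose by symmetry that $e^1<e^2$. By Fact 1, every action in the support of $\pi^*$ maximizes $\mu^1$. One of them, $a^*$, has $u^2(a^*)\ge e^2$. Now
$$\hat e^1-\hat u^1(a^*)=\hat r^1(\hat\pi)-\hat r^1(a^*)\le\mu^1(\hat\pi)+2C(\hat\pi)-\mu^1(a^*)\le\epsilon.$$
Also $\hat u^1(a^*)\ge e^1\ge0$, because the product of the two true maximin strategies has nonnegative advantages. So $a^*\in\mathcal B_1$, and $\hat u^2(\hat a_2)\ge\hat u^2(a^*)\ge e^2$. If $2\in P$, then $y^p\ge\hat u^2(\hat a_2)\ge e^2$. If not, then $y^2\ge\hat e^2-\epsilon\ge e^2-\epsilon$. This proves the claim.

Thus $\operatorname{sum}y\ge\operatorname{sum}e-2\epsilon$. Since $u(\pi_k)\ge y-\epsilon-2C(\pi_k)$, Proposition 1 finishes the proof. ∎

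### A.3 Summing over epochs

Consider the epochs that start by round $T$. In each of them $C(a)^2\le4L/N_k(a)$. By step 5, epoch $k$ ends by round $2t_k+1\le3t_k$. If the $j$-th play of $a$ falls in epoch $k$, then $j\le3N_k(a)$. Let $n_a$ be the total number of plays of $a$ up to round $T$, so that $\sum_a\sqrt{n_a}\le\sqrt{AT}$.

*Concentration.* Let $\tau=\lceil\sqrt{AT}\rceil$. Epochs with $t_k\le\tau$ cost at most $3\tau\le6\sqrt{AT}$ in total. Later epochs have $k\ge2$ and $t_k\ge3$, so their unplayed actions have $C(a)\ge1$. Take a union bound over starting rounds, sample sizes, actions and players. It shows that $\check r\le\mu\le\hat r$ in all later epochs, except with probability at most
$$\sum_{t>\tau}4At\Bigl(\frac{\delta}{2t}\Bigr)^4\le\frac{A\delta^4}{8\tau^2}\le\frac{\delta^4}{8T}.$$
Assume this event and (3). The total failure probability is at most $\delta^4/(4T)$. From here on we consider only epochs with $t_k>\tau$.

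*Exploring epochs.* The function $\epsilon(t)$ decreases for $t\ge3$. The action played therefore has $2C(a)>\epsilon(T)$, so $N_k(a)<16L/\epsilon(T)^2$. Since $j\le3N_k(a)$, the number of rounds in these epochs is at most
$$\frac{48AL}{\epsilon(T)^2}=\frac{12L}{\ln T}(A\ln T)^{1/3}T^{2/3}.$$

*Other epochs.* By Lemma 1, the function $g=\Delta^i-4\epsilon-4C$ satisfies $g(\pi_k)\le0$. Any two of its values differ by at most $1+8\sqrt L$. Since $\pi_k$ uses at most two actions, step 5 shows that the sum of $g(a_t)$ over the epoch, or over any initial part of it, is at most $1+8\sqrt L$.

Each completed epoch at least doubles one plus the play count of some action. So the number of epochs is at most $1+\sum_a\log_2(1+n_a)\le3\sqrt{AT}$. Finally, summing over the rounds of these epochs,
$$\begin{aligned}
\sum_t4\epsilon&\le\sum_{t=1}^T8\Bigl(\frac{3A\ln T}{t}\Bigr)^{1/3}\le18(A\ln T)^{1/3}T^{2/3},\\
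\sum_t4C(a_t)&\le4\sum_a\sum_{j=1}^{n_a}\sqrt{\frac{12L}{j}}\le28\sqrt{ALT}.
\end{aligned}$$
Since $L\ge1$, the square-root terms, including (3), total at most $(6+27+28+2)\sqrt{ALT}$. This proves Theorem 2. ∎

## Appendix B. Proof of Theorem 3

Let $B=(A\lambda)^{1/3}T^{2/3}$, $\gamma=B/(4T)\le1/4$ and $n=\lfloor B/A\rfloor$. We use the games of Example 1, and write $\mathbb P_0$ and $\mathbb P_b$ for the corresponding laws.

Let $D$ be the number of rounds with $a_t\ne a_0$. In $M_0$, player 2's regret is exactly $D/2$. If $\mathbb P_0(D\ge B/4)\ge1/4$, we are done.

Otherwise, since $\sum_tr_t^1$ is Binomial$(T,1/2)$ in $M_0$, the event $\{D<B/4,\ \sum_tr^1_t\le T/2\}$ has probability at least $1/4$. On this event, fewer than $A/4\le(A-1)/2$ of the actions $b\ne a_0$ are played more than $n$ times. By averaging, there is some $b\ne a_0$ for which
$$F=\Bigl\{b\text{ is played at most }n\text{ times, and }\sum_{t=1}^Tr_t^1\le T/2\Bigr\}$$
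has $\mathbb P_0(F)\ge1/8$.

Draw the successive rewards of each action in advance. The event $F$ depends only on the algorithm's randomness, the rewards of the other actions and the first $n$ rewards of $b$. On these variables, the likelihood ratio $Z=d\mathbb P_0/d\mathbb P_b$ has $\mathbb E_bZ^2=(1-4\gamma^2)^{-n}$. By Cauchy–Schwarz,
$$\mathbb P_b(F)\ge\mathbb P_0(F)^2(1-4\gamma^2)^n\ge\tfrac1{64}\exp(-8\gamma^2n)\ge\tfrac1{64}\exp(-\lambda/2).$$
On $F$, player 1's regret in $M_b$ is at least $T\gamma/(1+2\gamma)\ge B/6$. ∎
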